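\documentclass[11pt,twoside]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\emp}{\mathsf{dP}}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\TV}{\mathsf{d}_{\mathsf{TV}}}
\newcommand{\MSE}{\mathsf{MSE}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{center}

{\bf{\LARGE{Next-token functional estimation via antisymmetry}}}

\vspace*{.2in}

Claude. Autonomous unpublished manuscript

\vspace*{.2in}

\end{center}

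\begin{abstract}
Suppose we see $n$ points of a stationary sequence and want the expected value of a function of the next point and the observed empirical measure. Nakul, Muthukumar and Pananjady bounded the mean squared error of a leave-a-window-out estimator for this task, using switch coefficients and a McDiarmid inequality for dependent data. We give a self-contained proof of their theorem that takes about a page and needs neither tool. Deleting a window leaves two segments, and the error made by the proxy test point changes sign when these segments are exchanged. Its expectation therefore cancels on averaging over the position of the window, up to a mixing error and a boundary term. The variance is handled by a classical orthogonality argument. The resulting bound has smaller constants and holds with equality in an example. We also show that the parametric rate does not require a Marton coupling when the $\beta$-mixing coefficients are $\mathcal{O}(t^{-a})$ for some $a>2$.
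\end{abstract}

\section{Introduction}

Consider random variables $X_1,\ldots,X_{n+1}$ in a space $\Xcal$, all but the last of which are observed, and write $\emp_n$ for the empirical measure of the observations. A \emph{next-token functional} is a quantity of the form
\begin{align}\label{eq:estimand}
\theta := \EE\bigl[f(X_{n+1};\emp_n)\bigr]
\end{align}
for a known function $f$. Two choices of $f$ are worth keeping in mind.

\paragraph{Example 1: Surprise probability.} If $f(x;\mu)$ indicates that $\mu$ has no atom at $x$, then $\theta$ is the chance that the next token takes a new value.

\paragraph{Example 2: Test error.} If $f(x;\mu)$ is the loss at the labeled point $x$ of a predictor fitted to $\mu$, then $\theta$ is the one-step-ahead risk of the fitting procedure.

\medskip

For independent data, both quantities are traditionally estimated by leaving one point out \citep{good1953,bousquet2002}. For dependent data one deletes a whole block, as in the block jackknife of \citet{kunsch1989} and the $h$-block cross-validation of \citet{burman1994}. This device has recently been applied to the missing mass of Markov chains \citep{pananjady2024,skorski2026} and to predictive inference \citep{jiang2026}. \citet{nakul2026} use it for general next-token functionals. Their main theorem bounds the mean squared error of a \emph{leave-a-window-out} estimator on any stationary $\beta$-mixing process with a Marton coupling.

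Their proof, which is the only one we know of, has three stages. It first splits the estimator into $\tau$ ``skipped'' estimators, taking $n$ to be a multiple of the window length $\tau$. It then compares each summand with a ``switched'' sequence, which has a different training set, through a bound on switch coefficients \citep[Proposition~1]{barber2025}. Finally, it obtains the variance by integrating the sub-Gaussian tail bound of \citet[Theorem~2.9]{paulin2015}, which in turn rests on a martingale estimate of exponential moments. Our aim is a direct proof from the definitions.

\subsection{Contributions and organization}

\begin{itemize}
\item \textbf{Bias by cancellation.} We hold the training set fixed and compare only the two test points. The difference is an antisymmetric function of the two segments that surround the window. If the segments were independent, the expected differences would sum to exactly zero, and one use of the definition of $\beta$-mixing pays for their dependence. This argument replaces the skipped estimators, the switched sequences and the switch coefficients.

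\item \textbf{A self-contained proof of a sharper bound.} Together with a short second-moment calculation, which needs no concentration inequality, the cancellation proves Theorem~\ref{thm:main}. This result implies the main theorem of \citet{nakul2026} under the same hypotheses, and has smaller constants.

\item \textbf{Consequences.} We improve the guarantee for the surprise probability (Corollary~\ref{cor:surprise}) and obtain the parametric rate for processes with no useful Marton coupling (Proposition~\ref{prop:beta}). Neither result is used in proving Theorem~\ref{thm:main}.
\end{itemize}

We borrow three ideas. That two distant segments of a stationary mixing sequence can nearly be interchanged is the insight behind the switch coefficients of \citet{barber2025}. That an antisymmetric function of an exchangeable pair has mean zero is the starting point of the method of \citet{stein1986}. The variance calculation is that of \citet[Section~2.1 and Theorem~2]{chazottes2007}, applied to blocks as in \citet{paulin2015}; we write it out in full and claim no novelty for it.

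Sections~\ref{sec:background} and~\ref{sec:theory} give the definitions and state Theorem~\ref{thm:main}, and Section~\ref{sec:consequences} states its consequences. The entire proof of the theorem is in Section~\ref{sec:proof}. We close with open questions in Section~\ref{sec:discussion} and prove the consequences in Appendix~\ref{sec:appendix}.

\subsection{Notation}

Write $[n]=\{1,\ldots,n\}$, $X_{a:b}=(X_a,\ldots,X_b)$ and $X^n=X_{1:n}$. For nonempty $\Iset\subseteq[n]$, put $\emp_{\Iset}=|\Iset|^{-1}\sum_{j\in\Iset}\delta_{X_j}$. The Euclidean and operator norms are $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm{op}}$. The total variation distance $\TV(P,Q)=\sup_A|P(A)-Q(A)|$ satisfies
\begin{align}\label{eq:tv}
|\EE_P\, g-\EE_Q\, g|\le 2\|g\|_\infty\,\TV(P,Q)
\end{align}
for every bounded $g$. As in Paulin's definition of a Marton coupling, $\Xcal$ is a Polish space and conditional laws are fixed regular versions. All functions are measurable.

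\section{Background and problem formulation}\label{sec:background}

The setting, the estimator and the assumptions in this section and the next are those of \citet{nakul2026}.

\subsection{Next-token functionals}

Let $f(x;\mu)$ be a bounded real function of a point $x\in\Xcal$ and a probability measure $\mu$ on $\Xcal$. An estimator $\est$ of the functional~\eqref{eq:estimand} is a function of $X^n$, and its risk is $\MSE(\est,\theta):=\EE[(\est-\theta)^2]$. We measure the size of $f$ by its oscillation in the test point,
\begin{align}\label{eq:omega}
\omega_f:=\sup_{x,x',\mu}\,|f(x;\mu)-f(x';\mu)|\;\le\;2\|f\|_\infty .
\end{align}

\subsection{Assumptions on the stochastic process}

The process is stationary, so the law of a segment of consecutive variables depends only on its length. Its dependence is quantified in two ways.

\begin{definition}[$\beta$-mixing coefficient]\label{def:beta}
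For $\tau\in[n]$, set
\[
\beta(\tau):=\max_{i\in[n+1-\tau]}\TV\Bigl(\Law(X_{1:i},X_{i+\tau:n+1}),\;\Law(X_{1:i})\otimes\Law(X_{i+\tau:n+1})\Bigr).
\]
\end{definition}

For the second notion, let $Y=(Y_1,\ldots,Y_m)$ be a random vector. Take $k\in[m]$ and two histories $y_{1:k}$ and $y'_{1:k}$ that agree before position $k$. A \emph{Marton coupling} (\citealp{marton2003}; \citealp[Definition~2.1]{paulin2015}) assigns to each such choice a pair of random vectors $(U,U')$ that extend the two histories and satisfy
\[
U\sim\Law(Y\mid Y_{1:k}=y_{1:k}),\qquad U'\sim\Law(Y\mid Y_{1:k}=y'_{1:k}),
\]
with $U=U'$ when the histories coincide. Its \emph{mixing matrix} $\Gamma$ is upper triangular with unit diagonal. For $l>k$, the entry $\Gamma_{kl}$ is the supremum of $\Prob(U_l\ne U'_l)$ over these pairs of histories.

\begin{definition}[Martonizable process]\label{def:marton}
Cut $X^n$ into $m=\lceil n/s\rceil$ consecutive blocks $Y_1,\ldots,Y_m$, all of length $s$ except perhaps the last. The process is \emph{$(\gamma,s)$-Martonizable} if $Y$ has a Marton coupling with $\|\Gamma\|_{\mathrm{op}}\le\gamma$.
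\end{definition}

\section{Methodology and general theory}\label{sec:theory}

\subsection{The leave-a-window-out estimator}

Fix a window length $\tau\in[n-1]$. For $i\in[n]$, the deleted and retained indices are
\[
\Dset_i:=\{i,\ldots,i+\tau-1\}\cap[n]\qquad\text{and}\qquad\Iset_i:=[n]\setminus\Dset_i .
\]
The estimator tests each $X_i$ against the data retained at $i$:
\begin{align}\label{eq:estimator}
\est(\tau):=\frac1n\sum_{i=1}^n f(X_i;\emp_{\Iset_i}).
\end{align}

\subsection{Assumptions on the functional}

We need the following two conditions only at the given values of $n$ and $\tau$.

\begin{assumption}[Out-of-sample deletion stability]\label{as:stability}
The number $r_f(\tau,n)$ satisfies
\[
\frac1n\sum_{i=1}^n\bigl|\theta-\EE[f(X_{n+1};\emp_{\Iset_i})]\bigr|\le r_f(\tau,n).
\]
\end{assumption}

\begin{assumption}[Bounded differences]\label{as:bd}
As a function on $\Xcal^n$, the estimator $\est(\tau)$ changes by at most $B_f/n$ when any one coordinate is changed.
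\end{assumption}

\subsection{The general upper bound}

\begin{theorem}\label{thm:main}
Suppose that $X^{n+1}$ is stationary, that $X^n$ is $(\gamma,s)$-Martonizable, and that Assumptions~\ref{as:stability} and~\ref{as:bd} hold. Then
\begin{align}\label{eq:main}
\MSE\bigl(\est(\tau),\theta\bigr)\le\Bigl(\omega_f\Bigl(2\beta(\tau)+\frac{\tau-1}{n}\Bigr)+r_f(\tau,n)\Bigr)^2+\frac{\gamma^2B_f^2\,s}{4n}.
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:proof}. Since $\omega_f\le2\|f\|_\infty$, the right side of~\eqref{eq:main} is at most
\[
2\Bigl(4\|f\|_\infty\Bigl(\beta(\tau)+\frac{\tau}{n}\Bigr)+r_f(\tau,n)\Bigr)^2+\frac{2\gamma^2B_f^2\,s}{n},
\]
which is the bound of \citet[Theorem~1]{nakul2026}. We thus recover their theorem in full, saving a factor of at least $2$ in the first term and a factor of $8$ in the second. (The constant $1/4$ can also be extracted from Paulin's bound on the moment generating function.)

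The bound~\eqref{eq:main} can be an equality. Take i.i.d.\ uniform bits, $f(x;\mu)=x$ and $\tau=1$, so that $\est(1)$ is the sample mean. The hypotheses hold with $\beta(1)=r_f=0$ and $\gamma=s=B_f=1$, and both sides equal $1/(4n)$.

\section{Consequences for specific functionals and processes}\label{sec:consequences}

\subsection{Surprise probability}

In Example~1, both assumptions hold for every process.

\begin{corollary}\label{cor:surprise}
Let $f(x;\mu)=\mathbb{I}\{\mu(\{x\})=0\}$. If $X^{n+1}$ is stationary and $X^n$ is $(\gamma,s)$-Martonizable, then
\[
\MSE\bigl(\est(\tau),\theta\bigr)\le4\Bigl(\beta(\tau)+\frac\tau n\Bigr)^2+\frac{\gamma^2s}{n}.
\]
\end{corollary}

See Appendix~\ref{sec:pf-surprise} for the proof. The corresponding terms in \citet[Corollary~1]{nakul2026} carry the constants $64$ and $18$.

\subsection{Processes without a useful Marton coupling}

Because $\Gamma$ takes a supremum over histories, it can be large for a rapidly mixing process. An example is the stationary Gaussian AR(1) process with coefficient in $(0,1)$, which \citet{nakul2026} use in simulations and for which $\beta(t)$ decays geometrically. As the last entries of two histories move apart, the conditional laws of any later block approach total variation distance $1$. Hence every Marton coupling has $\Gamma_{kl}=1$ for all $l\ge k$. Testing $\Gamma$ on the all-ones vector gives $\gamma\ge(m+1)/2$, so $\gamma^2s\ge ms\ge n$ and the last term of~\eqref{eq:main} does not decay.

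A second-moment argument can average over histories instead, and this removes the difficulty.

\begin{proposition}\label{prop:beta}
Put $\beta(0):=1$. Without Martonizability, Theorem~\ref{thm:main} remains true if the last term of~\eqref{eq:main} is replaced by
\[
\frac{4B_f^2}{n}\sum_{t=0}^{n-1}(2t+1)\beta(t).
\]
\end{proposition}

See Appendix~\ref{sec:pf-beta} for the proof. Suppose that, uniformly in $n$, we have $B_f=\mathcal{O}(1)$, $r_f(\tau,n)=\mathcal{O}(\tau/n)$ and $\beta(t)=\mathcal{O}(t^{-a})$ for some $a>2$. Then the window $\tau=\lceil n^{1/3}\rceil$ gives $\MSE=\mathcal{O}(1/n)$, and this covers the AR(1) process. For Markov chains that are not uniformly ergodic, related variance and concentration inequalities are due to \citet{chazottes2009} and \citet{dedecker2015}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Abbreviate $\est=\est(\tau)$. We bound the two terms in the identity $\MSE(\est,\theta)=(\EE\est-\theta)^2+\Var(\est)$.

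\paragraph{Bounding the bias.}
Compare the proxy and the true test point on the same training set:
\[
\Delta_i:=f(X_i;\emp_{\Iset_i})-f(X_{n+1};\emp_{\Iset_i}).
\]
Assumption~\ref{as:stability} gives $|\EE\est-\theta|\le\frac1n\bigl|\sum_{i=1}^n\EE\Delta_i\bigr|+r_f(\tau,n)$.

For nonempty sequences $u$ and $v$ of total length at least three, define
\[
\psi(u,v):=f(u_{\mathrm{last}};\mu)-f(v_{\mathrm{last}};\mu),
\]
where $u_{\mathrm{last}}$ and $v_{\mathrm{last}}$ are their last entries and $\mu$ is the empirical measure of all their other entries, pooled together. Then $|\psi|\le\omega_f$ and $\psi(v,u)=-\psi(u,v)$. Put $N:=n+1-\tau\ge2$. For $i\in[N]$ we have
\[
\Delta_i=\psi(X_{1:i},\,X_{i+\tau:n+1}),
\]
and the two arguments have lengths $i$ and $N+1-i$. Let $\widetilde X^{n+1}$ be an independent copy of $X^{n+1}$, and set
\[
a_i:=\EE\,\psi(X_{1:i},\,\widetilde X_{1:N+1-i}).
\]
By stationarity, $\widetilde X_{1:N+1-i}$ has the law of $X_{i+\tau:n+1}$. Definition~\ref{def:beta} and~\eqref{eq:tv} therefore give $|\EE\Delta_i-a_i|\le2\omega_f\beta(\tau)$. Exchanging the two copies and using antisymmetry, we get $a_{N+1-i}=-a_i$, so that
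\[
a_1+\cdots+a_N=0 .
\]
Each of the $\tau-1$ indices $i>N$ has $|\Delta_i|\le\omega_f$. Since $N\le n$, we conclude that
\begin{align}\label{eq:bias}
|\EE\est-\theta|\le\omega_f\Bigl(2\beta(\tau)+\frac{\tau-1}{n}\Bigr)+r_f(\tau,n).
\end{align}

\paragraph{Bounding the variance.}
Write $\est=h(Y)$ in terms of the blocks of Definition~\ref{def:marton}, and let $c_l$ be $B_f/n$ times the length of block $l$. By Assumption~\ref{as:bd}, changing block $l$ changes $h$ by at most $c_l$. Also $\|c\|_2^2\le(\max_l c_l)\sum_lc_l\le B_f^2s/n$.

Let $M_k:=\EE[h(Y)\mid Y_{1:k}]$, regarded as a function of $Y_{1:k}$, so that $M_0=\EE\est$ and $M_m=\est$. For two histories that agree before position $k$, the Marton coupling $(U,U')$ gives
\[
|M_k(y_{1:k})-M_k(y'_{1:k})|=\bigl|\EE[h(U)-h(U')]\bigr|\le\sum_{l=k}^m c_l\,\Prob(U_l\ne U'_l)\le(\Gamma c)_k .
\]
Thus, given $Y_{1:k-1}$, the variable $M_k$ has mean $M_{k-1}$ and lies in an interval of length $(\Gamma c)_k$. Its conditional variance is at most its mean squared distance from the midpoint of that interval, and hence at most $(\Gamma c)_k^2/4$. Martingale increments are orthogonal, so
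\begin{align}\label{eq:variance}
\Var(\est)=\sum_{k=1}^m\EE\bigl[(M_k-M_{k-1})^2\bigr]\le\frac{\|\Gamma c\|_2^2}{4}\le\frac{\gamma^2B_f^2\,s}{4n}.
\end{align}

\paragraph{Completing the proof.}
Adding the square of~\eqref{eq:bias} to~\eqref{eq:variance} gives~\eqref{eq:main}. \qed

\section{Discussion}\label{sec:discussion}

The proof shows why the window should extend only into the future. With that choice, the proxy $X_i$ and the test point $X_{n+1}$ each sit at the end of a segment, preceded by their own past, and the empirical measure does not record which segment came first. Up to mixing, the two points differ only in the lengths of their segments, and averaging over $i$ removes that difference.

We leave two questions open. The first is whether the coefficient $2$ of $\beta(\tau)$ in~\eqref{eq:bias} can be lowered, since attaining it would require one stationary process to be nearly extremal in~\eqref{eq:tv} at most positions of the window simultaneously. The second is whether the weight $2t+1$ in Proposition~\ref{prop:beta} can be replaced by a constant, as it can for sample averages.

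\appendix

\section{Proofs}\label{sec:appendix}

\subsection{Proof of Corollary~\ref{cor:surprise}}\label{sec:pf-surprise}

Here $\omega_f\le1$, so by Theorem~\ref{thm:main} it is enough to show that we may take $r_f(\tau,n)=\tau/n$ and $B_f=2$.

\paragraph{Verification of Assumption~\ref{as:stability}.}
The indicators $f(X_{n+1};\emp_{\Iset_i})$ and $f(X_{n+1};\emp_n)$ can differ only if the value $X_{n+1}$ occurs in $X^n$ and its first occurrence lies in $\Dset_i$. On every trajectory this happens for at most $\tau$ indices $i$. Taking expectations gives $r_f(\tau,n)=\tau/n$. The same count appears in \citet[Theorem~1]{skorski2026}.

\paragraph{Verification of Assumption~\ref{as:bd}.}
We have $f(X_i;\emp_{\Iset_i})=1$ exactly when every occurrence of the value $X_i$ in $X^n$ lies in $\Dset_i$, and then $i$ is its first occurrence. So $n\est(\tau)$ counts the distinct observed values whose first and last occurrences are fewer than $\tau$ steps apart. Changing one entry from $a$ to $b$ can affect only whether $a$ and $b$ are counted. Hence $B_f=2$. \qed

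\subsection{Proof of Proposition~\ref{prop:beta}}\label{sec:pf-beta}

The bias bound~\eqref{eq:bias} did not use Martonizability, so only the variance needs attention. We telescope against a fixed reference point, a device used by \citet{chazottes2012}.

Put $b:=B_f/n$ and $M_k:=\EE[\est\mid X_{1:k}]$. Fix $k\in[n]$ and a point $o\in\Xcal$. Replacing $X_k,X_{k+1},\ldots,X_n$ by $o$, one at a time and in that order, gives
\[
\est=\varphi(X_{1:k-1})+\sum_{t=0}^{n-k}\varphi_t(X_{1:k-1},X_{k+t:n}).
\]
Here $\varphi$ is the final value of the estimator and $\varphi_t$ is its decrease when $X_{k+t}$ is replaced, so $|\varphi_t|\le b$ by Assumption~\ref{as:bd}. Let $\bar\varphi_t(x):=\EE\,\varphi_t(x,X_{k+t:n})$ and
\[
e_t:=\EE\bigl[\varphi_t(X_{1:k-1},X_{k+t:n})\mid X_{1:k}\bigr]-\bar\varphi_t(X_{1:k-1}).
\]
Then $|e_t|\le2b$, and we claim that $\EE|e_t|\le2b\beta(t)$. This is immediate for $t=0$. For $t\ge1$, view $\sign(e_t)\,\varphi_t$ as a function of the pair $(X_{1:k},X_{k+t:n})$. Its mean under the joint law of this pair, minus its mean under the product of the two marginals, equals $\EE|e_t|$. The claim follows from~\eqref{eq:tv} and Definition~\ref{def:beta}.

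Now $M_k-\sum_te_t$ is a function of $X_{1:k-1}$, and among all such functions $M_{k-1}$ is the closest to $M_k$ in mean square. In each product $e_te_u$, bound the factor with the smaller index by $2b$. This gives
\[
\EE\bigl[(M_k-M_{k-1})^2\bigr]\le\EE\Bigl[\Bigl(\sum_{t=0}^{n-k}e_t\Bigr)^2\Bigr]\le4b^2\sum_{t,u=0}^{n-k}\beta(\max\{t,u\})\le4b^2\sum_{t=0}^{n-1}(2t+1)\beta(t).
\]
Summing over $k\in[n]$ yields the stated bound on $\Var(\est)$. \qed

\end{document}
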